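# A short proof of the Temple bound with a projected residual

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a bounded self-adjoint operator in a Hilbert space, and let the Rayleigh quotient (RQ) of a vector $y$ lie in a gap of the spectrum of $A$. Zhu, Argentati, and Knyazev proved that the Temple bound remains true if the residual of $y$ is projected on the plane spanned by the spectral components of $y$ below and above the gap. We prove their theorem in a few lines, by computing the two coordinates of the residual in this plane. No compression of $A$, no Ritz values, and no earlier form of the Temple bound are used. The proof also determines the case of equality, and it applies to unbounded $A$ if $y$ is in the form domain. We include condensed proofs of their tangent and sine bounds for the change in the RQ, with exact conditions for equality.

**AMS subject classifications.** 15A42, 15A60, 65F35.

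## 1. Introduction

Throughout, $\mathcal H$ is a real or complex Hilbert space whose inner product is linear in the first argument, and $A$ is a bounded self-adjoint operator in $\mathcal H$ with spectrum $\Sigma(A)$. For $y\ne0$, the RQ and the residual are
$$
\rho(y)=\frac{\langle Ay,y\rangle}{\|y\|^2},\qquad r(y)=Ay-\rho(y)y,
$$
so that $\langle r(y),y\rangle=0$. The angle $\angle\{x,y\}\in[0,\pi/2]$ between nonzero vectors has cosine $|\langle x,y\rangle|/(\|x\|\|y\|)$. We write $P_S$ for the orthogonal projector on a closed subspace $S$, and $A_S=(P_SA)|_S$ for the compression of $A$ to $S$.

Classical bounds on the distance from $\rho(y)$ to the spectrum involve $\|r(y)\|$. Zhu, Argentati, and Knyazev [10] showed that in several of them only the projection $P_Sr(y)$ on a suitable plane $S$ matters. Their main a posteriori result, [10, Theorem 5.3], improves the Temple bound in this way whenever $\rho(y)\notin\Sigma(A)$. Their improved Kato–Temple and Krylov–Weinstein bounds follow from it.

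Our purpose is to give a simpler proof of this theorem. Split $y$ at the gap into two orthogonal components. Because the residual is orthogonal to $y$, its inner products with the components are opposite numbers, $m$ and $-m$. Each end of the gap gives a lower bound for $m$, and the product of these two bounds is the theorem.

Section 2 reviews the known proofs. Section 3 contains the new proof and can be read on its own. Section 4 treats the other two theorems of [10], which compare the RQs of two vectors. There we only condense known arguments and settle the cases of equality. Section 5 obtains error bounds for eigenvectors from the formulas of section 3. Results of [10] are numbered as in its arXiv version, and none of them is assumed.

## 2. Known bounds and their proofs

Suppose that $\alpha<\rho(y)<\beta$ and $\Sigma(A)\cap(\alpha,\beta)=\emptyset$. The Temple bound [9] is
$$
(\beta-\rho(y))(\rho(y)-\alpha)\le\frac{\|r(y)\|^2}{\|y\|^2}. \tag{2.1}
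$$
The standard proof, due to Kato [5] (see also [8, section 6]), expands $\langle(A-\alpha)y,(A-\beta)y\rangle\ge0$. This produces the full residual, and one cannot insert the projector on an arbitrary plane through $y$. For example, let $A=\operatorname{diag}(-1,-1,1,1)$, $y=(1,1,1,1)^T$, and $\beta=-\alpha=1$. The left-hand side of (2.1) is $1$, but $r(y)$ is orthogonal to the plane spanned by $y$ and $(1,-1,0,0)^T$.

The proof of the projected bound in [10] has three stages.

1. For a plane $S\ni y$, the minimal polynomial of $A_S$ is used to express $\|P_Sr(y)\|$ through the eigenvalues of $A_S$ (Lemmas 3.1, 3.2, and 3.4).
2. These eigenvalues are located in the case where $\alpha$ is an isolated lowest eigenvalue of $A$ (Lemma 5.1).
3. A general gap is reduced to this case by a second compression of $A$, whose spectrum has to be determined (Lemma 5.2 and Theorem 5.3).

One can merge the last two stages by diagonalizing $A_S$ directly. The argument then still needs the compression, the location of its eigenvalues, and either stage 1 or (2.1) applied to $A_S$. The identity of stage 1 remains in use; see, e.g., [1, Appendix A]. We know of no other proof of the projected bound in the literature. The proof below needs none of these ingredients.

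We keep the splitting of $y$ and the plane $S$ from [10]. Testing a residual against an invariant subspace is also an old device, which underlies the angle theorems of Davis and Kahan [2] and the estimates of Knyazev [6]. Quadratic residual bounds are obtained by combining a tangent theorem with a mixed type bound in [11, section 5.3] and [7, section 3.3]. Our contribution is the observation that two such tests, one on each side of the gap, already give the whole theorem.

## 3. Direct proof of the projected Temple bound

Let $\alpha<\beta$ and $\Sigma(A)\cap(\alpha,\beta)=\emptyset$, and let $U$ be the spectral subspace of $A$ for $[\beta,\infty)$. All we take from the spectral theorem is that $U$ and $U^\perp$ are $A$-invariant, with $A\ge\beta$ on $U$ and $A\le\alpha$ on $U^\perp$.

**Theorem 3.1.** *Let $y\ne0$, $\alpha<\rho(y)<\beta$, and $\Sigma(A)\cap(\alpha,\beta)=\emptyset$. Put $u=P_Uy$, $x=y-u$, and $S=\operatorname{span}\{x,y\}$. Then*
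$$
(\beta-\rho(y))(\rho(y)-\alpha)\le\frac{\|P_Sr(y)\|^2}{\|y\|^2}. \tag{3.1}
$$

*Proof.* Write $\rho=\rho(y)$ and $r=r(y)=(A-\rho)x+(A-\rho)u$, where the first term is in $U^\perp$ and the second is in $U$. Since $\langle r,y\rangle=0$, we may set $m=\langle r,u\rangle=-\langle r,x\rangle$. Then
$$
m=\langle(A-\rho)u,u\rangle\ge(\beta-\rho)\|u\|^2,\qquad
m=\langle(\rho-A)x,x\rangle\ge(\rho-\alpha)\|x\|^2. \tag{3.2}
$$
As $y\ne0$, this gives $m>0$, so neither $x$ nor $u$ vanishes. They form an orthogonal basis of $S$, and $\|x\|^2+\|u\|^2=\|y\|^2$. Hence
$$
\|P_Sr\|^2=\frac{m^2}{\|u\|^2}+\frac{m^2}{\|x\|^2}
=\frac{m}{\|u\|^2}\cdot\frac{m}{\|x\|^2}\,\|y\|^2
\ge(\beta-\rho)(\rho-\alpha)\|y\|^2.\qquad\square \tag{3.3}
$$

Choosing $\alpha$ and $\beta$ to be the points of $\Sigma(A)$ nearest to $\rho(y)$ from below and above gives exactly [10, Theorem 5.3]. The classical bound (2.1) follows from $\|P_Sr(y)\|\le\|r(y)\|$.

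**Remark 3.2.** Equality holds in (3.1) if and only if it holds in both parts of (3.2), i.e., $\langle(A-\beta)u,u\rangle=0=\langle(\alpha-A)x,x\rangle$. The operators $A-\beta$ on $U$ and $\alpha-A$ on $U^\perp$ are nonnegative, so this is equivalent to $Au=\beta u$ and $Ax=\alpha x$.

**Remark 3.3.** An extension to unbounded operators is suggested, with an example, in [10, Remark 4.1]. Let $A$ be any self-adjoint operator, not necessarily semibounded, and let $y$ lie in the domain of $|A|^{1/2}$. On this domain, replace $\langle Av,w\rangle$ by the form
$$
\mathfrak a(v,w)=\langle\operatorname{sgn}(A)|A|^{1/2}v,\,|A|^{1/2}w\rangle .
$$
By the spectral theorem, $x$ and $u$ lie in the same domain, and
$$
\mathfrak a(x,u)=0,\qquad \mathfrak a(u,u)\ge\beta\|u\|^2,\qquad \mathfrak a(x,x)\le\alpha\|x\|^2 .
$$
Define $P_Sr(y)$ as the vector of $S$ whose inner product with each $z\in S$ equals $\mathfrak a(y,z)-\rho(y)\langle y,z\rangle$. Then (3.2), (3.3), and Theorem 3.1 hold as written, even if $Ay$ does not exist in $\mathcal H$.

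## 4. Bounds for the change in the RQ

In this section, $x$ and $y$ are arbitrary linearly independent vectors, $S=\operatorname{span}\{x,y\}$, and $\theta=\angle\{x,y\}$. For nonzero $v\in S$, we abbreviate $R(v)=\|P_Sr(v)\|/\|v\|$. The two theorems below are [10, Theorems 3.7 and 3.9]. Each is the triangle inequality for one triangle in the complex plane.

### 4.1. The tangent bounds

The upper bound with unprojected residuals already appears in Fleming [3]. The computation below is essentially the one in [3] and [10]. We arrange it around the quotient $\tau$ that Grübl and Ostermann [4] use to describe equality in Fleming's bound.

**Theorem 4.1.** *Let $0<\theta<\pi/2$ and $\tau=\langle Ax,y\rangle/\langle x,y\rangle$. Then*
$$
|R(x)-R(y)|\tan\theta\le|\rho(x)-\rho(y)|\le(R(x)+R(y))\tan\theta. \tag{4.1}
$$
*The upper bound is attained if and only if $\tau$ is on the closed segment joining $\rho(x)$ and $\rho(y)$. The lower bound is attained if and only if either $\rho(x)=\rho(y)$, or $\tau$ is real and not strictly between $\rho(x)$ and $\rho(y)$.*

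*Proof.* The vector $P_Sr(x)$ and the component of $y$ orthogonal to $x$ both lie on the line in $S$ orthogonal to $x$. Thus $|\langle r(x),y\rangle|=\|P_Sr(x)\|\,\|y\|\sin\theta$, and likewise with $x$ and $y$ exchanged. Dividing by $|\langle x,y\rangle|$ gives
$$
|\tau-\rho(x)|=R(x)\tan\theta,\qquad|\tau-\rho(y)|=R(y)\tan\theta .
$$
All the claims are now the triangle inequality for the points $\rho(x)$, $\tau$, $\rho(y)$, with its cases of equality. $\square$

The conditions for equality in [10] are stated for $a=\langle x,r(y)\rangle$, $b=\langle r(x),y\rangle$, and $c=\langle x,y\rangle$, assuming that $a/c$ or $b/c$ is real. Since $a/c=\tau-\rho(y)$ and $b/c=\tau-\rho(x)$, they are the case of real $\tau$ in Theorem 4.1.

### 4.2. The sine bounds

Let $\mu\ge\nu$ be the eigenvalues of $A_S$, with orthonormal eigenvectors $u_1$ and $u_2$. We use the same coordinates as [10], but avoid expanding $\sin^2\theta$.

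**Theorem 4.2.** *For $i=1$ or $2$, let*
$$
\Psi_\pm=(\mu-\nu)\,\bigl|\sin(\angle\{x,u_i\}\pm\angle\{y,u_i\})\bigr|\,\sin\theta,
$$
*and let $C=\langle x,u_1\rangle\langle u_2,x\rangle\langle u_1,y\rangle\langle y,u_2\rangle$. Then*
$$
\Psi_-\le|\rho(x)-\rho(y)|\le\Psi_+ . \tag{4.2}
$$
*The upper bound is attained if and only if $C\ge0$ or $\mu=\nu$. The lower bound is attained if and only if $C\le0$ or $\rho(x)=\rho(y)$.*

*Proof.* Normalize $x$ and $y$, and denote their coordinates in the basis $u_1,u_2$ by $x_j$ and $y_j$. Put $p=x_1y_2$ and $q=x_2y_1$, so that $C=p\bar q$. Lagrange's identity gives $\sin\theta=|p-q|$. The addition formula for the sine gives $|\sin(\angle\{x,u_i\}\pm\angle\{y,u_i\})|=\bigl||p|\pm|q|\bigr|$ for either $i$. Finally,
$$
\rho(x)-\rho(y)=(\mu-\nu)(|x_1|^2-|y_1|^2)=(\mu-\nu)(|p|^2-|q|^2).
$$
If $\mu=\nu$, all terms in (4.2) vanish. Otherwise, (4.2) divided by $\mu-\nu$ reads
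$$
\bigl||p|-|q|\bigr|\,|p-q|\ \le\ \bigl||p|-|q|\bigr|\,(|p|+|q|)\ \le\ |p-q|\,(|p|+|q|),
$$
which is the triangle inequality for $0$, $p$, $q$. Since $|p|+|q|\ge\sin\theta>0$, the right inequality is an equality exactly when $p\bar q\ge0$. The left one is an equality exactly when $p\bar q\le0$ or $|p|=|q|$. $\square$

**Remark 4.3.** These conditions correct the wording of Theorem 3.9 in the arXiv version of [10] in two places. Take $A=\operatorname{diag}(1,0)$.

First, that version associates $C\ge0$ with the lower bound. This is right for the intermediate inequality (3.7) of [10], but is reversed for (4.2). For $x=(2,1)^T$ and $y=(1,1)^T$, we have $C>0$, $\Psi_-=1/10$, and $|\rho(x)-\rho(y)|=\Psi_+=3/10$.

Second, a nonreal $C$ makes both inequalities strict only if $\rho(x)\ne\rho(y)$. For $x=(1,1)^T$ and $y=(1,\sqrt{-1})^T$, the scalar $C$ is nonreal, yet $\Psi_-=|\rho(x)-\rho(y)|=0$.

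## 5. Error bounds for eigenvectors and spectral subspaces

We return to the setting of section 3, where $\theta=\angle\{x,y\}\in(0,\pi/2)$ is the angle between $y$ and $U^\perp$.

**Corollary 5.1.** *Under the assumptions of Theorem 3.1, with $R=\|P_Sr(y)\|/\|y\|$,*
$$
\tan\theta\le\frac{R}{\beta-\rho(y)},\qquad
\cot\theta\le\frac{R}{\rho(y)-\alpha},\qquad
\sin2\theta\le\frac{2R}{\beta-\alpha}.
$$

*Proof.* The equalities in (3.3) give $m=R\|x\|\|u\|$, and $\tan\theta=\|u\|/\|x\|$. Thus (3.2) becomes $\beta-\rho(y)\le R\cot\theta$ and $\rho(y)-\alpha\le R\tan\theta$. These are the first two bounds, and their sum is the third. $\square$

If $\alpha$ is the lowest point of $\Sigma(A)$, then $x$ is an eigenvector, and the first and third bounds are the improvements of the Davis–Kahan bounds [2] given in [10, section 6]. For a projected tangent theorem for subspaces in finite dimensions, see [7, Theorem 3.19].

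## Conclusion

The projected Temple bound is the product of the two inequalities in (3.2), one for each end of the gap. This proves it for extreme and interior gaps at once, with no auxiliary operator. The same two inequalities give its case of equality, its extension to vectors in the form domain, and the accompanying angle bounds.
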